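\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\TOWER}{\textup{\textsc{Tower}}}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title{Tower Complexity of the Iterative Least Squares Algorithm\\ for Equality Constrained Exclusive Lasso Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterative least squares algorithm (ILSA) is the standard reweighting method for the exclusive lasso. We show that on least squares models with linear equality constraints, the worst-case complexity of its exact, unsmoothed form is a tower of exponentials. We construct strongly convex problems with $n=6N+3$ features on which ILSA converges to the solution from almost every starting point. Yet from every starting point in $[1,2]^n$, the number of iterations needed to reach relative error $2^{-20N}$ exceeds a tower of $N-1$ twos. Conversely, for rational input of length $L$ with nondegenerate constraints, the iterates converge, and explicit rates hold once the iteration count exceeds a tower of height $2^{n+1}+O(L)$. The limit can be non-optimal for an open set of starting points. Approximating the limit on this class of inputs is complete for the complexity class \TOWER, although the optimization problem is solvable in polynomial time. These negative results use the constraints. Without constraints, we prove that it is undecidable whether one coefficient of the iterates ever overtakes another.
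\end{abstract}

\noindent\textbf{AMS classification:} 90C25; 90C60; 68Q17

\section{Introduction}

Let $A\in\R^{m\times n}$ be a feature matrix and let $b\in\R^m$ be a response vector. The subject of this paper is the model
\begin{equation}\label{eq:model}
\min_{x\in\R^n}\Big\{f(x):=\frac12\|Ax-b\|^2+\lambda\sum_{j=1}^l\|w_{g_j}\circ x_{g_j}\|_1^2\ \Big|\ Bx=d\Big\},
\end{equation}
in which $\lambda>0$, $w$ is a vector of positive weights, and the groups $g_1,\dots,g_l$ partition $\{1,\dots,n\}$. The system $Bx=d$ is assumed to be consistent, and it may have no rows.

The second term of $f$ is the exclusive lasso regularizer \cite{kowalski,zhou}. It makes the features of each group compete with one another, which is useful for within-group variable selection \cite{campbell} and for index tracking across market sectors \cite{lin}. Equality constraints arise as exact reconstruction conditions \cite{kowalski} and as budget conditions on portfolios.

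One of the first methods for this regularizer is the iterative least squares algorithm (ILSA) \cite{kong,yamada}. A reweighting scheme of the same kind is used under equality constraints in \cite{kowalski}. From a point $x^0$ with no zero entries, which need not be feasible, ILSA computes
\begin{equation}\label{eq:ilsa}
x^{k+1}=\underset{Bx=d,\ \supp(x)\subseteq S_k}{\arg\min}\Big\{\frac12\|Ax-b\|^2+\lambda\sum_{j=1}^l\|w_{g_j}\circ x^k_{g_j}\|_1\sum_{i\in g_j\cap S_k}\frac{w_ix_i^2}{|x_i^k|}\Big\},
\end{equation}
where $S_k:=\supp(x^k)$. We study \eqref{eq:ilsa} as written, in exact arithmetic and without smoothing the denominators.

Lin, Yuan, Sun and Toh \cite{lin} designed a proximal point method with semismooth Newton inner iterations for exclusive lasso models, and proved that it converges from every starting point. They were motivated by the observed slowness of ILSA and other existing methods, and their comparison is experimental. It leaves two basic questions: how slow can ILSA be, and what does it converge to?

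Earlier work on these questions mostly concerns reweighted least squares for the $\ell_1$ norm. Smoothed versions have sublinear rates in general \cite{beck}, and linear rates under null space conditions \cite{ddfg,kummerle}; see \cite{aravkin} for examples in which a smoothing rule fails. Modified updates have bounds that are polynomial in the inverse accuracy \cite{ene,straszak}. For the unmodified method applied to basis pursuit, Straszak and Vishnoi exhibited one bad starting point, and conjectured that the bad starting points form a null set \cite[Conjecture 3.2]{straszak}.

Two other lines of work are close to ours. Chains of nearly stationary points yield exponential and doubly exponential lower bounds for gradient methods on nonconvex problems \cite{du,li}. For the simplex method, predicting the behavior of the algorithm is NP-hard \cite{disser}, and predicting which optimal solution Dantzig's rule returns is PSPACE-complete \cite{fearnley}. The bounds proved here exceed every fixed number of iterated exponentials. We know of no earlier bound of this kind for a standard method on a convex quadratic program.

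Our results are the following.
\begin{itemize}
\item[1.] On a family of equality constrained problems with $A=I$, unit weights and $6N+3$ features, ILSA converges to the solution from almost every starting point. The number of iterations that it needs to obtain $20N$ correct bits of the optimal value exceeds a tower of $N-1$ twos, from every starting point in $[1,2]^n$ (Theorem \ref{thm:lower}). With $33$ features this number exceeds $2^{2059}$.
\item[2.] For rational input with nondegenerate constraints, the iterates converge, and explicit rates hold after a tower of height $2^{n+1}+O(L)$, where $L$ is the input length (Theorem \ref{thm:upper}). This class contains the family above and all rational unconstrained models. With constraints, the limit can be non-optimal for an open set of starting points (Theorem \ref{thm:fail}). Hence the analogue of the Straszak--Vishnoi conjecture is false for \eqref{eq:model}.
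\item[3.] On the same class, predicting the limit of ILSA to constant accuracy is \TOWER-complete (Theorem \ref{thm:complete}). In contrast, an optimal solution of \eqref{eq:model} can be computed in polynomial time \cite{kozlov}. The proof shows that ILSA can simulate any counter machine, and this part needs no constraints (Corollary \ref{cor:undecidable}).
\end{itemize}
The iteration lower bound, the failure example and the \TOWER-hardness all use equality constraints. We do not claim them for unconstrained models or for basis pursuit.

Section \ref{sec:upper} contains the convergence theory and the failure example. Section \ref{sec:lower} proves the iteration lower bound. Section \ref{sec:hard} treats the complexity of the limit, and Section \ref{sec:end} concludes.

\medskip
\noindent\textbf{Notation and preliminaries:} The all-ones vector is $\one$, and $\circ$ is the entrywise product. Squares, absolute values and inequalities of vectors are entrywise. The substitution $x\mapsto w\circ x$ carries both \eqref{eq:model} and \eqref{eq:ilsa} to the case $w=\one$. The size of rational data is its binary encoding length, and $L\ge2$ denotes the total size of the instance and of $x^0$.

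Put $\tow(0):=1$ and $\tow(h+1):=2^{\tow(h)}$. A bound is called elementary if it is at most a fixed number of iterated exponentials of the input size. The class \TOWER{} consists of the problems decidable in time $\tow(e)$ for an elementary bound $e$. Completeness refers to many-one reductions computable in elementary time \cite{schmitz}.

We use the following standard facts; see \cite{hoffman} and \cite[Chapter 10]{schrijver}.
\begin{itemize}
\item[(H)] Consider a rational system of linear equations and inequalities of size $\ell$. If it is solvable, then it has a solution of size $\ell^{O(1)}$. Moreover, there is $C\le2^{\ell^{O(1)}}$ such that every point that violates each constraint by at most $\gamma<1/C$ lies within distance $C\gamma$ of a solution.
\end{itemize}
In the second statement, the system is solvable because the least possible violation is the value of a linear program, and so is either zero or at least $2^{-\ell^{O(1)}}$. The distance estimate is Hoffman's bound.

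\section{The convergence of ILSA for exclusive lasso models}\label{sec:upper}

We work under the usual nondegeneracy condition.

\begin{assumption}\label{ass}
If $Bx=d$ and $(B^Tu)_i=0$ for all $i\in\supp(x)$, then $u=0$.
\end{assumption}

The assumption is vacuous without constraints. If $B$ has independent rows, it holds for almost every $d$. In that case it says that the coordinates that vanish at a feasible point are linearly independent as functionals on $\ker B$.

In Sections \ref{sec:small} and \ref{sec:tower} the data are rational, Assumption \ref{ass} holds, and we take $w=\one$ without loss of generality. The letter $C$ denotes a number that is at least $1$, may change from line to line, and depends only on the data and on $f(x^1)$. When $x^0$ is rational, $C\le2^{L^{O(1)}}$.

\subsection{Iterations with a small decrease}\label{sec:small}

For $i\in g_j$ let $t_i(x):=\|x_{g_j}\|_1$. Put $r(x,u):=B^Tu-A^T(Ax-b)$ and $\delta_k:=f(x^k)-f(x^{k+1})$. Let $k\ge1$, so that $x^k$ is feasible. By the Cauchy--Schwarz inequality, the objective of \eqref{eq:ilsa} is at least $f$ on its domain, with equality at $x^k$. Since this objective is quadratic,
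\begin{equation}\label{eq:descent}
\delta_k\ge\lambda\sum_{i\in S_k}\frac{t_i(x^k)}{|x_i^k|}(x_i^{k+1}-x_i^k)^2\ge\lambda\|x^{k+1}-x^k\|^2.
\end{equation}
In particular $\lambda\|x^k\|^2\le f(x^k)\le f(x^1)$, so $\|x^k\|\le C$. The optimality conditions of \eqref{eq:ilsa} give a multiplier $u^k$ such that $r^k:=r(x^{k+1},u^k)$ satisfies
\begin{equation}\label{eq:ratio}
r_i^k=2\lambda t_i(x^k)\,x_i^{k+1}/|x_i^k|,\qquad i\in S_k.
\end{equation}

For $J\subseteq\{1,\dots,n\}$ and $s\in\{-1,1\}^n$, consider the following system in $(y,v)$:
\begin{equation}\label{eq:system}
By=d,\quad s\circ y\ge0,\quad y_i=0\ \ (i\notin J),\quad r_i(y,v)=2\lambda s_i\langle s_{g_j},y_{g_j}\rangle\ \ (i\in J\cap g_j,\ 1\le j\le l).
\end{equation}
If $(y,v)$ is a solution, then $y$ minimizes $f$ over the feasible points supported in $J$. On the orthant $s\circ y\ge0$, the function $f$ is a strictly convex function of the linear image $(Ay,t(y))$. Hence all solutions have the same $Ay$ and $t(y)$, and then the same $v$ by Assumption \ref{ass}. We call the common triple $(f(y),t(y),r(y,v))$ the \emph{label} of a solvable system. By (H), labels are rational and have size polynomial in that of the data. The first component depends only on $J$, so the set $V$ of first components has at most $2^n$ elements.

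\begin{proposition}\label{prop:label}
There is $C_0\le C$ with the following property. To each $k\ge1$ with $\delta_k\le1/C_0$ one can assign a solvable system \eqref{eq:system} with $J\subseteq S_k$, whose label $(\phi,\bar t,\bar r)$ satisfies
\begin{equation}\label{eq:label}
\|t(x^k)-\bar t\|+\|r^k-\bar r\|\le C_0\delta_k^{1/3},\qquad|f(x^k)-\phi|\le C_0\delta_k^{2/3}.
\end{equation}
If also $\delta_{k+1}\le1/C_0$, then the labels assigned to $k$ and $k+1$ coincide.
\end{proposition}

\begin{proof}
Write $x=x^k$ and $\gamma=\delta_k^{1/3}\le1$. Choose $s$ with $s\circ x\ge0$, and let $J:=\{i:|x_i|>\gamma\}$. From \eqref{eq:descent} and \eqref{eq:ratio},
\begin{equation}\label{eq:compl}
|x_i|\big(r_i^k-2\lambda s_it_i(x)\big)^2\le4\lambda t_i(x)\delta_k\le C\gamma^3\qquad\text{for all }i.
\end{equation}
Together with $\|x^{k+1}-x\|\le C\gamma$, this shows that $(x,u^k)$ violates \eqref{eq:system} by at most $C\gamma$. If $C_0$ is large enough, (H) gives a solution $(y,v)$ within distance $C\gamma$. The first bound in \eqref{eq:label} follows.

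The points $x$ and $y$ are feasible and lie in one closed orthant, on which $f$ is quadratic. Expanding at $y$ and using \eqref{eq:system}, we get
\[
|f(x)-\phi|\le\sum_{i\notin J}|x_i|\,|2\lambda s_i\bar t_i-\bar r_i|+C\gamma^2
\le\sum_{i\notin J}|x_i|\,|2\lambda s_it_i(x)-r_i^k|+C\gamma^2.
\]
By \eqref{eq:compl}, each term of the last sum is at most $(C\gamma^3|x_i|)^{1/2}\le C\gamma^2$. This proves the second bound.

Finally, join the systems assigned to $k$ and $k+1$, using a common unknown $y$ and separate unknowns $v,v'$. The point $(x^k,u^k,u^{k+1})$ violates the joint system by at most $C(\delta_k+\delta_{k+1})^{1/3}$. So the joint system has a solution if $C_0$ is large enough. For this solution, $r(y,v)$ and $r(y,v')$ agree on $\supp(y)$. Thus $v=v'$ by Assumption \ref{ass}, and the labels coincide.
\end{proof}

\subsection{A tower upper bound}\label{sec:tower}

The next proof is a quantitative form of Kuhn's argument for Weiszfeld's method \cite{kuhn}: near a non-optimal fixed point, some small entry grows geometrically. Its last step is the standard finite length argument of {\L}ojasiewicz type; see \cite{attouch}.

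\begin{theorem}\label{thm:upper}
Suppose that the data of \eqref{eq:model} are rational and that Assumption \ref{ass} holds.
\begin{enumerate}
\item The iterates of ILSA converge to a point $x^\infty$. If no iterate has a zero entry, then $x^\infty$ solves \eqref{eq:model}.
\item There is an absolute constant $c$ such that, if $x^0$ is rational and $K:=\tow(2^{n+1}+cL)$, then for all $k>K$,
\[
f(x^k)-f(x^\infty)\le\frac{2^{L^c}}{(k-K)^2},\qquad\|x^k-x^\infty\|\le\frac{2^{L^c}}{\sqrt{k-K}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By the bound on the size of labels, there is $\mu\ge1/C$ such that distinct elements of $V$ differ by at least $\mu$, and every positive number of the form $|\bar r_i|-2\lambda\bar t_i$ is at least $\mu$. Using \eqref{eq:label}, choose $\bar\delta$ with $1/C\le\bar\delta\le\min\{1/C_0,\mu/2\}$ such that $\delta_k\le\bar\delta$ implies
\[
|f(x^k)-\phi|\le\mu/4,\qquad|r_i^k|-2\lambda t_i(x^k)\ge|\bar r_i|-2\lambda\bar t_i-\mu/2\quad\text{for all }i,
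\]
where $(\phi,\bar t,\bar r)$ is the label assigned to $k$.

For $\phi\in V$ let $I_\phi:=\{k\ge1:|f(x^k)-\phi|\le\bar\delta/2\}$. These sets are disjoint intervals, since $f(x^k)$ is nonincreasing. An index outside all of them has $\delta_k\ge1/C$ by Proposition \ref{prop:label}. So there are at most $C$ such indices, and exactly one interval is infinite.

Consider an interval $I_\phi$ with at least two elements, and let $k_0$ be its first element. Every $k\in I_\phi$ other than a last element has $\delta_k\le\bar\delta$. These indices therefore share one label, which has the form $(\phi,\bar t,\bar r)$. There are two cases.

(a) Suppose that $|\bar r_i|>2\lambda\bar t_i$ for some $i\in S_{k_0}$. Then \eqref{eq:ratio} gives $|x_i^{k+1}|\ge(1+1/C)|x_i^k|$ at each of these indices. Since the iterates are bounded,
\begin{equation}\label{eq:length}
|I_\phi|\le C\log\big(2+1/|x_i^{k_0}|\big).
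\end{equation}

(b) Otherwise, the solutions of the system assigned to $k_0$ satisfy the optimality conditions for minimizing $f$ over the feasible points supported in $S_{k_0}$. All later iterates are such points. Hence $f(x^k)\ge\phi$ for $k\ge k_0$, and $I_\phi$ is infinite.

On the infinite interval case (b) holds. There $e_k:=f(x^k)-\phi\ge0$ satisfies $e_k-e_{k+1}=\delta_k\ge e_k^{3/2}/C$ by \eqref{eq:label}. As long as $e_{k+1}>0$, convexity gives $e_{k+1}^{-1/2}\ge e_k^{-1/2}+1/C$. Hence $e_k\le C(k-k_0)^{-2}$ for $k>k_0$. If $e_k>0$, then concavity and \eqref{eq:descent} give
\[
e_k^{1/4}-e_{k+1}^{1/4}\ge\frac{\delta_k}{4e_k^{3/4}}\ge\frac{\sqrt{\delta_k}}{C}\ge\frac{\|x^{k+1}-x^k\|}{C}.
\]
If $e_k=0$, the sequence is constant from $k$ on. So the iterates converge, with $\|x^k-x^\infty\|\le Ce_k^{1/4}$ and $f(x^\infty)=\phi$. If $S_{k_0}=\{1,\dots,n\}$, then $\phi$ is the optimal value. This proves the first statement.

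Now let $x^0$ be rational. Each iteration solves a linear system, and by Cramer's rule it multiplies the size by at most $L^{O(1)}$. Thus, for an absolute constant $c_1$,
\begin{equation}\label{eq:size}
\text{the size of $x^k$ is at most }L^{c_1(k+1)}.
\end{equation}
The first nonempty interval starts at an index that is at most $C$. If an interval starts at $k$, then by \eqref{eq:length} and \eqref{eq:size} the next one starts no later than $k+CL^{c_1(k+1)}$. This bound is increasing in $k$. For a large enough constant $c$, it is at most $2^{2^k}$ whenever $k\ge\tow(cL)$. There are at most $2^n$ intervals, so the infinite one starts no later than $K$.
\end{proof}

\subsection{Failure from an open set of starting points}

One might expect that an entry vanishes exactly only for exceptional starting points. This is false, already for a single group.

\begin{theorem}\label{thm:fail}
Let $\omega\ge1$. Consider \eqref{eq:model} with one group of four features, $A=I$, $\lambda=1/2$, $w=(1,1,1,\omega)$, $b=(23,-21,-12,4/\omega)$, and the constraints $x_1+x_2=2$ and $2x_3+\omega x_4=4$. Then Assumption \ref{ass} holds. If $\omega|x_4^0|>21\max_{i\le3}|x_i^0|$, then $f(x^k)$ exceeds the optimal value by at least $4/3$ for all $k\ge2$.
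\end{theorem}

\begin{proof}
The feasible points are $x=(1+\varphi,\,1-\varphi,\,\theta,\,(4-2\theta)/\omega)$, from which Assumption \ref{ass} follows. With $q:=1+4/\omega^2\le5$, the loss equals $(\varphi-22)^2+12\theta+q\theta^2/2+72$. Put $\kappa_i:=\|w\circ x^k\|_1/(w_i|x_i^k|)$. If $x^k$ has no zero entries, then
\[
\varphi^{k+1}=\frac{44+\kappa_2-\kappa_1}{2+\kappa_1+\kappa_2},\qquad\theta^{k+1}=\frac{8\kappa_4-12}{q+\kappa_3+4\kappa_4}.
\]
At $k=0$ we have $\kappa_1>22$ and $\kappa_4<8/7$. Hence $|\varphi^1|<1$ and $\theta^1<0$. It follows that
\[
\|w\circ x^1\|_1=2-\theta^1+(4-2\theta^1)=\tfrac32(4-2\theta^1).
\]
So $\kappa_4=3/2$ at $k=1$, and $\theta^k=0$ for all $k\ge2$.

On the line $\theta=0$, the function $f$ is minimized at $\varphi=6$. Moving from this point to $\theta\in[0,2]$ changes $f$ by $-4\theta+(q+1)\theta^2/2$, which is at most $-4/3$ at $\theta=2/3$.
\end{proof}

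For $\omega=1$ the weights are all equal. For $\omega>21$ the bad set contains $\one$. As $\omega\to\infty$, its probability under any fixed density tends to one.

\section{Exclusive lasso models that need a tower of iterations}\label{sec:lower}

The function $|1+\theta|+|1-\theta|$ is constant on $[-1,1]$. A group that contains these two entries therefore tells its other members nothing about $\theta$ until $|\theta|$ exceeds $1$. In the meantime we hold the next variable in exact balance at zero, and ILSA drives it to zero quadratically. Once the balance is broken, that variable can only grow geometrically. A wait of $T$ iterations thus produces a wait of about $2^T$ iterations.

\subsection{The construction and its iteration map}\label{sec:clock}

Fix $N\ge1$ and $D\ge1$. Let $M$ be the smallest power of $4$ with $M\ge512D$, and put $a_j:=M^{N+1-j}$. We use parameters $\theta_1,\dots,\theta_N$ and the constants $\theta_0:=8$ and $\theta_{N+1}:=0$. Define $x(\theta)\in\R^{6N+3}$, group by group, as
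\begin{equation}\label{eq:groups}
\begin{aligned}
x_{g_j}&=\big(a_{j-1}(1+\theta_{j-1}),\ a_{j-1}(1-\theta_{j-1}),\ a_j(8-\theta_j)\big),&&1\le j\le N+1,\\
x_{g_j'}&=\big(a_j(7+\theta_j),\ a_j\theta_j,\ a_j(2M+1)\big),&&1\le j\le N.
\end{aligned}
\end{equation}
The feasible set is the image of this affine map. It is described by independent equations of the forms $x_i=d_i$ and $x_i\pm x_{i'}=d_i$, where $x_{i'}$ is one of the entries $a_j\theta_j$. Set $A=I$, $w=\one$, $\lambda=2/M$ and $b=x(0)$.

Each $\theta_j$ occurs in five entries, and at most one of them vanishes at any point. The other entries are nonzero constants. Hence Assumption \ref{ass} holds. For $\theta\in[-7,8]^N$, the $\ell_1$ norms of the groups are $a_jp_j$ and $a_jp_j'$, where
\[
p_j:=2M\max\{1,|\theta_{j-1}|\}+8-\theta_j\le17M,\qquad p_j':=2M+8+\theta_j+|\theta_j|\ge2M.
\]

The loss is $\frac52\sum_{j=1}^N a_j^2\theta_j^2$, so the subproblem \eqref{eq:ilsa} separates over $j$. Let $\kappa_1,\dots,\kappa_5$ be the ratios $t_i(x^k)/|x_i^k|$ for the entries proportional to $8-\theta_j$, $7+\theta_j$, $\theta_j$, $1-\theta_j$ and $1+\theta_j$, in this order. With $Q:=5M/4$, we obtain
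\begin{equation}\label{eq:update}
\theta_j^{k+1}=\frac{\nu}{Q+\kappa_1+\dots+\kappa_5},\qquad\nu:=8\kappa_1-7\kappa_2+\kappa_4-\kappa_5.
\end{equation}
If one of the five entries of $x^k$ is zero, then $\theta_j^{k+1}=\theta_j^k$ instead. The quotient in \eqref{eq:update} is a weighted average of $8,-7,0,1,-1$ with positive weights. Therefore $\theta_j^k\in(-7,8)$ for all $k\ge1$.

Suppose that $x^k=x(\theta^k)$ with $\theta^k\in(-7,8)^N$. Write $\vartheta:=\theta_j^k$ and $\mu:=\max\{1,|\theta_{j-1}^k|\}$, and assume that $\vartheta\notin\{0,\pm1\}$. Then
\[
\kappa_1=\frac{p_j}{8-\vartheta},\quad\kappa_2=\frac{p_j'}{7+\vartheta},\quad\kappa_3=\frac{p_j'}{|\vartheta|},\quad\kappa_4=\frac{p_{j+1}}{M|1-\vartheta|},\quad\kappa_5=\frac{p_{j+1}}{M|1+\vartheta|}.
\]
Substituting these values into \eqref{eq:update} gives
\begin{align}
\theta_j^{k+1}&=\frac{|\vartheta|\,\nu}{p_j'+|\vartheta|(Q+\kappa_1+\kappa_2+\kappa_4+\kappa_5)},\label{eq:update2}\\
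\nu&=\frac{16M(\mu-1)}{8-\vartheta}+\frac{2M\vartheta}{8-\vartheta}+\frac{(2M+1)\vartheta-7|\vartheta|}{7+\vartheta}+\frac{p_{j+1}}M\Big(\frac1{|1-\vartheta|}-\frac1{|1+\vartheta|}\Big).\label{eq:nu}
\end{align}

\subsection{The delay and the eventual convergence}

Define $T_0:=0$ and $T_j:=T_{j-1}+2^{T_{j-1}}$. The values $T_1,\dots,T_5$ are $1$, $3$, $11$, $2059$ and $2059+2^{2059}$. In general $T_N\ge\tow(N-1)$.

\begin{proposition}\label{prop:delay}
Suppose that $|\theta_j^1|\le1/16$ for $1\le j\le N$. Then $|\theta_j^k|\le1/16$ for $1\le j\le N$ and $1\le k\le T_j$.
\end{proposition}

\begin{proof}
Let $0<|\vartheta|\le1/16$. The first term of \eqref{eq:nu} lies in $[0,16M]$, and it vanishes if $|\theta_{j-1}^k|\le1$. The sum of the other three terms has absolute value at most
\[
\Big(\frac{2M}7+\frac{2M+8}6+35\Big)|\vartheta|\le M|\vartheta|.
\]
The denominator in \eqref{eq:update2} is at least $2M$. So, whenever $|\theta_j^k|\le1/16$,
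\begin{equation}\label{eq:tworates}
|\theta_j^{k+1}|\le16|\theta_j^k|,\qquad\text{and}\qquad|\theta_j^{k+1}|\le|\theta_j^k|^2\quad\text{if }|\theta_{j-1}^k|\le1.
\end{equation}
Both bounds also hold when $\theta_j^k=0$.

We now use induction on $j$. The second bound applies for $1\le k\le T_{j-1}$, a range that is empty for $j=1$. It gives $|\theta_j^k|\le16^{-2^{k-1}}$ for $1\le k\le T_{j-1}+1$. By the first bound, $|\theta_j^k|$ stays at most $1/16$ for another $2^{T_{j-1}}-1$ iterations, that is, up to $k=T_j$.
\end{proof}

In view of Theorem \ref{thm:fail}, we must still check that no entry vanishes. Let $\cO$ be the ring of rational numbers whose denominators are not divisible by $3$. Its invertible elements are those outside $3\cO$. Note that $1\notin3\cO$.

\begin{proposition}\label{prop:regular}
The following statements hold.
\begin{enumerate}
\item If $\theta_j^k\in(0,8)\cap3\cO$ for $1\le j\le N$, then the same is true at $k+1$.
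\item For $x^0=\one$, and for almost every $x^0\in\R^n$, no iterate has a zero entry.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For $\vartheta>0$ all terms of \eqref{eq:nu} are nonnegative, and the second is positive. Hence $\theta_j^{k+1}\in(0,8)$. The numbers $M$, $8-\vartheta$, $7+\vartheta$ and $1\pm\vartheta$ are invertible in $\cO$, so $\kappa_1,\kappa_2,\kappa_4,\kappa_5$ and $\nu$ lie in $\cO$. Since $M\equiv1\pmod3$, the denominator in \eqref{eq:update2} is congruent to $2M+8\equiv1$ modulo $3\cO$. Thus $\theta_j^{k+1}\in3\cO$.

(2) For $x^0=\one$, all the ratios $\kappa_i$ equal $3$. Then $\theta_j^1=3/(Q+15)\in(0,8)\cap3\cO$, and (1) applies.

For the general statement, fix the signs of all the numbers $\theta_j$ and $1\pm\theta_j$. The update \eqref{eq:update2} is then given by a rational map $F$, which we regard as a rational map on all of $\R^N$. There are finitely many such maps. We claim that $F_j$ is a positive power of $\theta_j$ times a function that is analytic and nonzero at the origin.

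The denominator in \eqref{eq:update2} equals $2M+8$ at the origin. The first term of \eqref{eq:nu} takes there one of the values $0,-2M,14M$. The last term takes one of the values $0,\pm16/M$, and the other two terms vanish. So $\nu(0)=0$ only if the chosen signs give $\mu=1$ and $|\theta_j|<1$. In that case \eqref{eq:nu} shows that $\nu/\theta_j$ is analytic and positive at the origin. This proves the claim, and the same property passes to compositions of these maps.

The first iterate $\theta^1$ is a rational function of $|x^0|$, and none of its components vanishes at $\one$. All of them vanish at the point with $|x^0_{g_j}|=(3,3,1)$ and $|x^0_{g_j'}|=(1,3,4)$, where $\kappa_1=7$, $\kappa_2=8$ and $\kappa_4=\kappa_5$. Compose the first step with any finite sequence of the maps $F$. Each component of the result is a rational function of $|x^0|$ that vanishes at this point but not identically, and so is nonconstant.

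If some iterate has a zero entry, then at the first such iterate one of these countably many functions takes a value in $\{0,\pm1\}$. The set of such $x^0$ is null.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $N\ge1$ and $D\ge1$, and let $M$ be the smallest power of $4$ with $M\ge512D$. There is an instance of \eqref{eq:model} that satisfies Assumption \ref{ass} and has the following properties.
\begin{enumerate}
\item It has $n=6N+3$, groups of size three, $A=I$, $w=\one$ and $\lambda=2/M$. The matrix $B$ has entries in $\{0,\pm1\}$, with at most two nonzeros per row. The entries of $b$ and $d$ are integers of absolute value at most $9M^{N+1}$.
\item ILSA converges to the unique solution $x^*$ from $x^0=\one$ and from almost every $x^0\in\R^n$.
\item For every starting point with $\max_i|x_i^0|\le D\min_i|x_i^0|$,
\[
f(x^k)>(1+M^{-2N})f(x^*)\qquad\text{for all }1\le k\le T_N,
\]
where $T_N\ge\tow(N-1)$.
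\end{enumerate}
\end{theorem}

\begin{proof}
We take the instance of Section \ref{sec:clock}, for which (1) is clear. The objective is $1$-strongly convex, so the solution is unique. Statement (2) follows from Theorem \ref{thm:upper} and Proposition \ref{prop:regular}.

At $\theta=8\cdot\one$, the subdifferential of $f(x(\theta))$ is the product of the intervals
\begin{equation}\label{eq:subdiff}
2\lambda a_j^2\big(8Q+2p_j'+2p_{j+1}/M+[-p_j,p_j]\big),\qquad1\le j\le N.
\end{equation}
Here $p_j=16M$ and $0<8Q+2p_j'+2p_{j+1}/M\le14M+82<16M$. Each interval contains zero, so $x^*=x(8\cdot\one)$.

For a starting point as in (3), the ratios $\kappa_i$ are at most $3D$. Hence \eqref{eq:update} gives $|\theta_j^1|\le27D/Q<1/16$. By Proposition \ref{prop:delay}, $|\theta_N^k|\le1/16$ for $1\le k\le T_N$. For these $k$,
\[
f(x^k)-f(x^*)\ge\tfrac12\|x^k-x^*\|^2\ge\tfrac52(7a_N)^2>120M^2.
\]
On the other hand, $f(x^*)\le f(b)\le\lambda(17^2+3^2)M^2\sum_{j=1}^{N+1}a_j^2<1200M^{2N+1}$. Since $M>10$, statement (3) follows.
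\end{proof}

\begin{remark}
The choice $D=2$ gives $M=2^{10}$ and the statement in the abstract. The choice $D=n^2$ covers a standard Gaussian starting point with probability tending to one as $N\to\infty$. Thus random initialization does not remove the delay.
\end{remark}

\begin{remark}\label{rem:last}
The constant $\theta_{N+1}$ enters the updates of $\theta_1,\dots,\theta_N$ only through $p_{N+1}$. The proofs of Propositions \ref{prop:delay} and \ref{prop:regular}(1) use only that $0\le p_{N+1}\le17M$ and $p_{N+1}\in\cO$. They therefore remain valid if $\theta_{N+1}$ varies with $k$ in $[0,8)\cap\cO$.
\end{remark}

\section{The complexity of predicting the limit of ILSA}\label{sec:hard}

When \eqref{eq:model} has several solutions, the features that are selected depend on the algorithm. We show that the choice made by ILSA can encode a computation of tower length. The computation runs in entries that tend to zero, and the model of Section \ref{sec:lower} serves as a clock. When the clock runs out, one of two competing features is amplified, and the computation decides which.

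\subsection{From counter machines to quadratic maps}

A counter machine \cite{minsky} has finitely many states and finitely many nonnegative integer counters $c_i$, which are initially zero. A transition $\tau$ has a source state, a target state, increments $\beta_{\tau i}\in\{-1,0,1\}$, and at most one guard of the form $c_i=0$ or $c_i>0$. Exactly one transition is enabled in each configuration. There is an accepting state, which differs from the initial state and is never left. Counter machines simulate Turing machines with elementary slowdown.

The next proof removes subtraction by means of a common offset. This idea is used for value iteration in \cite{balaji}.

\begin{proposition}\label{prop:quadratic}
Given a counter machine, one can compute in elementary time an integer $h\ge1$, a vector $\bar v$ whose entries are integer powers of $2$, and a homogeneous quadratic map $\cQ$ with the following properties. The components of $\cQ$ are nonzero and have nonnegative integer coefficients. If $v^{(0)}$ is a positive multiple of $\bar v$ and
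\begin{equation}\label{eq:noisy}
\tfrac12\cQ(v^{(t)})\le v^{(t+1)}\le2\cQ(v^{(t)}),\qquad t\ge0,
\end{equation}
then $v_2^{(t)}\ge8v_1^{(t)}$ if the machine accepts within $\lceil t/h\rceil$ steps, and $v_1^{(t)}\ge8v_2^{(t)}$ otherwise.
\end{proposition}

\begin{proof}
We first construct a piecewise linear map $F$. It acts on vectors $\zeta=(u,o,(\alpha_s),(\gamma_i))$, with one entry $\alpha_s$ for each state and one entry $\gamma_i$ for each counter. For a transition $\tau$ with source $s$, let $y_\tau$ be $\alpha_s$, $\alpha_s-\gamma_i$ or $\min\{\alpha_s,\gamma_i\}$, according as $\tau$ has no guard, the guard $c_i=0$ or the guard $c_i>0$. Put $e_\tau:=\min\{2u,\max\{0,4y_\tau-u\}\}$, and define $F$ by
\[
u^+=2u,\qquad\alpha_s^+=\sum_{\tau\text{ with target }s}e_\tau,\qquad\gamma_i^+=2\gamma_i+\sum_\tau\beta_{\tau i}e_\tau,\qquad o^+=2\alpha^+_{\rm accept}-2u.
\]
Say that $\zeta$ encodes a configuration if $u>0$, each $\gamma_i$ is within $u/8$ of $c_iu$, and $\alpha_s$ is within $u/8$ of $u$ for the current state and of $0$ for the other states. In that case $y_\tau\ge3u/4$ for the enabled transition, and $y_\tau\le u/4$ for all others. So $e_\tau$ equals $2u$ for the enabled transition and $0$ for all others.

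Let $E\ge1$ be an integer. Let $\zeta^0$ encode the initial configuration without error, with $u^0=100E$ and $o^0=-u^0$. Suppose that $\|\zeta^{t+1}-F(\zeta^t)\|_\infty\le E$ for all $t$. Then $u^t\ge99E\cdot2^t$. We show by induction that $\zeta^t$ encodes the configuration after $t$ steps. The errors in the entries $\alpha_s$ are at most $2E$. The counters are at most $t$ after $t$ steps, so the error $\epsilon_t$ in an entry $\gamma_i$ satisfies $\epsilon_{t+1}\le2\epsilon_t+(t+2)E$. Hence $\epsilon_t\le3E\cdot2^t\le u^t/8$, as required. It follows that $o^t\ge3$ if the machine accepts within $t$ steps, and $o^t\le-3$ otherwise.

Next, write each $\min\{a,b\}$ as $a+b-\max\{a,b\}$, and replace each $\max\{a,b\}$ by $\log_2(2^a+2^b)$. This changes $F$ by at most a computable integer $E_0$ in the maximum norm, uniformly in $\zeta$. In the variables $2^\zeta$, the new map is built from $1$ and the variables by addition, multiplication and division. Put its components over a common denominator, and homogenize with a new variable $X_0$. We obtain nonzero homogeneous polynomials $P_0,P_1,\dots$ with nonnegative integer coefficients, such that the new map sends $(\log_2(X_a/X_0))_a$ to $(\log_2(P_a(X)/P_0(X)))_a$. After multiplication by a power of $X_0$, their common degree is $2^h$ for some $h\ge1$. We take $E:=E_0+2^{h+1}$.

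The map $\cQ$ acts on vectors with $h$ blocks. For $0\le i<h$, block $i$ is indexed by the monomials of degree $2^i$ in $X$. For $i\ge1$, each entry of the new block $i$ is the product of two entries of the old block $i-1$, according to a fixed factorization of its monomial. The new block $0$ is $P$, written as a vector of quadratic forms in the old block $h-1$ in the same way. Let $\bar v$ list the values of all these monomials at $\bar X:=(1,2^{\zeta^0})$.

Under \eqref{eq:noisy}, block $0$ of $v^{(t)}$ is a positive multiple of $P(\bar X)$ for $1\le t\le h$, and it is $P$ applied to block $0$ of $v^{(t-h)}$ for $t>h$. Both statements hold up to a factor between $2^{-2^h}$ and $2^{2^h}$ in each entry. So the logarithms of the ratios $X_a/X_0$ in block $0$ form term number $\lceil t/h\rceil$ of a sequence $(\zeta^t)$ as above. It remains to number the entries so that $v_1$ is $X_0$ and $v_2$ is the variable that belongs to $o$. Every step of the construction takes elementary time.
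\end{proof}

\subsection{Simulating a quadratic map by ILSA}\label{sec:sim}

Let $\Gamma$ be a rational square matrix. Consider features $z$ and $y$ of the same dimension as $\Gamma$, with groups $\{z_a,y_a\}$, unit weights, $\lambda=1/2$, no constraints, and the loss
\begin{equation}\label{eq:loss}
\tfrac12\|z+\Gamma^Ty-2\cdot\one\|^2+\tfrac12\|y+\Gamma\one\|^2.
\end{equation}
Suppose that the current iterate is positive, and put $\rho_a:=y_a/z_a$. The next iterate solves
\begin{equation}\label{eq:linear}
(2+\rho_a)z_a^++(\Gamma^Ty^+)_a=2,\qquad(1+2\rho_a)y_a^++\rho_a\big(\Gamma(z^+-\one)+\Gamma\Gamma^Ty^+\big)_a=0.
\end{equation}
At $\rho=0$ this system is nonsingular, with solution $(\one,0)$. So $z^+-\one$ and $y^+$ are $O(\|\rho\|)$ for small $\rho$. The second equation then gives $y^+=O(\|\rho\|^2)$, and the first gives $z^+=\one-\rho/2+O(\|\rho\|^2)$. Using the second equation again, we find that $y_a^+=\frac12\rho_a((\Gamma\rho)_a+O(\|\rho\|^2))$. Therefore
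\begin{equation}\label{eq:lv}
\rho_a^+=\ell_a\rho_a\big((\Gamma\rho)_a+O(\|\rho\|^2)\big),\qquad\text{with }\ell_a=\tfrac12.
\end{equation}
This is a perturbed discrete Lotka--Volterra system with an arbitrary matrix. Continuous time systems of this type were used in \cite{andrade} to show that replicator dynamics can simulate Turing machines. Here we need a discrete simulation that tolerates the error term.

Take $\cQ$, $\bar v$ and $h$ from Proposition \ref{prop:quadratic}. Write $\cQ(v)=H(Rv)^2$, where $Rv$ lists the forms $v_a$ and $v_a+v_b$ with $a<b$, and $H$ has entries in $\frac12\mathbb Z$. We use vectors
\[
\rho=(\rho_0,\rho_+,\rho_-,\psi_1,\psi_2),\qquad\rho_\pm=\rho_0(\one+\eta\pm\xi),
\]
where $\rho_0,\psi_1,\psi_2$ are scalars, and $\xi$ and $\eta$ have the dimension of $Rv$. With $\hat v:=-H\eta$, define
\[
\Gamma\rho:=\rho_0\big(1,\ \ \one-\eta-\xi+R\hat v,\ \ \one-\eta+\xi-R\hat v,\ \ \hat v_1,\ \ \hat v_2\big).
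\]
This is linear in $\rho$, because $\rho_0\xi$ and $\rho_0\eta$ are. The entries of $\Gamma$ lie in $\frac14\mathbb Z$, and its last two columns are zero. For a small $\varepsilon>0$, we start from
\begin{equation}\label{eq:start}
\rho_0^0=\varepsilon^6,\qquad\xi^0=\varepsilon^2R\bar v,\qquad\eta^0=-\varepsilon^3(R\bar v)^2,\qquad\psi_1^0=\psi_2^0=\varepsilon^{10}.
\end{equation}
Put $\Psi^k:=\max\{\psi_1^k,\psi_2^k\}$.

\begin{proposition}\label{prop:sim}
Suppose that $\rho^k$ starts at \eqref{eq:start} and obeys \eqref{eq:lv} whenever it is positive and small. The last two factors $\ell_a$ may be replaced by a common fixed constant $\ell\in(0,1/2]$. If $\varepsilon$ is below a threshold computable in elementary time, then $0<\rho^k\le2\varepsilon^6\one$ for all $k$, and the following statements hold.
\begin{enumerate}
\item $\Psi^{k+1}\ge2(\Psi^k)^2$ for all $k$, and $\sum_k\Psi^k\le1/8$.
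\item If the machine never accepts, then $\psi_1^k/\psi_2^k$ at least doubles in every iteration.
\item If the machine accepts within $T$ steps, then $\psi_2^k/\psi_1^k$ at least doubles in every iteration with $k\ge2hT$.
\end{enumerate}
\end{proposition}

\begin{proof}
All norms in this proof are maximum norms. The implied constants do not depend on $k$ or $\varepsilon$, and they have elementary bounds in terms of the machine.

Let $U_0:=\varepsilon^2$, $U_1:=\varepsilon^3$ and $U_{k+2}:=U_k^2$, so that $U_k^{3/2}\le U_{k+1}\le U_k^{4/3}$. Put $v^0:=\varepsilon^2\bar v$ and $v^{k+1}:=-H\eta^k$. In particular $v^1=\varepsilon^3\cQ(\bar v)$. Choose $\Lambda\ge1$ with $\|\cQ(v)\|\le\Lambda\|v\|^2$. We prove by induction that $\rho^k>0$ and
\begin{gather}
2U_i^{1.01}\one\le v^i\le\frac{U_i^{0.99}}{2\Lambda}\one\quad\text{for }i=k,k+1,\label{eq:inv1}\\
\|\xi^k-Rv^k\|\le U_k^{1.1},\qquad\|\eta^k\|\le U_{k+1}^{0.9},\qquad\rho_0^k\le U_k^3,\qquad\Psi^k\le\rho_0^kU_{k+1}^{1.1}.\label{eq:inv2}
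\end{gather}
These bounds hold at $k=0$ if $\varepsilon$ is small. Assume that they hold at $k$. Then $\|\rho^k\|\le2\rho_0^k$, and \eqref{eq:lv} gives
\[
\tfrac14(\rho_0^k)^2\le\rho_0^{k+1}\le(\rho_0^k)^2\le U_{k+1}^3.
\]
Divide the equations for $\rho_\pm$ by the equation for $\rho_0$, and take half of their difference and of their sum. This yields
\begin{align*}
\xi^{k+1}&=Rv^{k+1}+\eta^k\circ Rv^{k+1}-2\eta^k\circ\xi^k+O(\rho_0^k)=Rv^{k+1}+O(U_{k+1}^{1.5}),\\
\eta^{k+1}&=-(\xi^k)^2+\xi^k\circ Rv^{k+1}-(\eta^k)^2+O(\rho_0^k)=-(Rv^k)^2+O(U_k^{2.09}).
\end{align*}
The first line gives the bound on $\xi^{k+1}$. The second gives $\|\eta^{k+1}\|=O(U_k^{1.98})\le U_{k+2}^{0.9}$ and
\[
v^{k+2}=\cQ(v^k)+O(U_k^{2.09}).
\]
Each entry of $\cQ(v^k)$ is at least $(\min_av_a^k)^2\ge4U_k^{2.02}$. Hence $\frac12\cQ(v^k)\le v^{k+2}\le2\cQ(v^k)$, which implies \eqref{eq:inv1} for $i=k+2$.

For the last two entries, \eqref{eq:lv} and $\rho_0^k\le U_{k+1}^2$ give
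\begin{equation}\label{eq:psi}
\tfrac12\ell\rho_0^kv_i^{k+1}\le\psi_i^{k+1}/\psi_i^k\le\tfrac32\ell\rho_0^kv_i^{k+1},\qquad i=1,2.
\end{equation}
Thus $\rho^{k+1}>0$ and $\Psi^{k+1}\le(\rho_0^k)^2U_{k+1}^{2.09}\le\rho_0^{k+1}U_{k+2}^{1.1}$. This completes the induction.

By \eqref{eq:inv1}--\eqref{eq:psi}, we have $\Psi^{k+1}\ge\ell U_{k+1}^{-0.09}(\Psi^k)^2$ and $\Psi^k\le U_k^3$. This proves (1). The sequences $v^0,v^2,v^4,\dots$ and $\varepsilon^{3/2}\bar v,v^1,v^3,\dots$ both satisfy \eqref{eq:noisy}, and $v^k$ is term number $\lceil k/2\rceil$ of one of them. So (2) and (3) follow from Proposition \ref{prop:quadratic} and \eqref{eq:psi}.
\end{proof}

\begin{corollary}\label{cor:undecidable}
Consider rational instances of \eqref{eq:model} with no constraints, a nonsingular matrix $A$, unit weights and groups of size two. Given such an instance and a rational starting point, it is undecidable whether the iterates of ILSA satisfy $x_1^k\ge x_2^k$ for all $k$.
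\end{corollary}

\begin{proof}
Use the loss \eqref{eq:loss}, with $z^0=\one$ and $y^0=\rho^0$. Let $x_1$ and $x_2$ be the last two entries of $y$. For small $\varepsilon$, all entries of $z^k$ lie in $[3/4,5/4]$. By Proposition \ref{prop:sim}, the inequality holds for all $k$ exactly when the machine never accepts.
\end{proof}

\subsection{Completeness for the class \TOWER}

\begin{theorem}\label{thm:complete}
Consider rational instances of \eqref{eq:model} that satisfy Assumption \ref{ass}, together with rational starting points.
\begin{enumerate}
\item A point within distance $1/4$ of the limit $x^\infty$ of ILSA can be computed in time $\tow(2^{O(L)})$.
\item For every language in \TOWER, one can map words in elementary time to such instances and starting points, with unit weights and groups of size at most three, so that $x^\infty$ is an optimal solution and
\[
x_2^\infty\ge x_1^\infty+1\ \text{ if the word is in the language},\qquad x_1^\infty\ge x_2^\infty+1\ \text{ otherwise}.
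\]
\end{enumerate}
Thus, under the promise $|x_1^\infty-x_2^\infty|\ge1$, deciding which of the two entries is larger is \TOWER-complete. No algorithm with elementary running time approximates $x^\infty$ to within $1/4$.
\end{theorem}

\begin{proof}
For (1), run ILSA for the number of iterations given by Theorem \ref{thm:upper}, and bound the cost by \eqref{eq:size}. The last sentence of the theorem follows from (2) and the time hierarchy theorem. It remains to prove (2).

From a word we can compute in elementary time a counter machine and an integer $N_0$, such that the machine accepts within $T:=\tow(N_0)$ steps if the word is in the language, and never accepts otherwise. We are free to enlarge $N_0$.

\medskip\noindent
\emph{Step 1: the instance.} Take $\lambda=1/2$ and unit weights. Let $W:=896$ and $N:=N_0+6$. Introduce two parameters $\chi_1,\chi_2$, and put $\sigma:=\chi_1+\chi_2$. The instance has two parts.
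\begin{itemize}
\item The first part consists of the groups \eqref{eq:groups} with $M=1024$, where now $\theta_{N+1}:=64\sigma$. Its loss is $640\sum_{j=1}^Na_j^2\theta_j^2+128(\theta_{N+1}+1825/32)^2$. This is $128$ times a sum of squared deviations of entries from rational constants.
\item The second part is the model of Section \ref{sec:sim}, with one change. The last two entries of $z$ occur in \eqref{eq:loss} only in the terms $\frac12(z_a-2)^2$. We delete these terms, and we replace the $i$th of these entries, in its group, by the two entries $W\chi_i$ and $W(1-\chi_i)$.
\end{itemize}
The feasible set is the image of this parametrization, described by independent equations. No three of the five lines $\chi_i=0$, $\chi_i=1$ and $\sigma=1/8$ have a common point, so Assumption \ref{ass} holds. Number the entries so that $x_1=W\chi_1$ and $x_2=W\chi_2$.

Write the last two entries of $y$ as $W\psi_1$ and $W\psi_2$. While $0<\chi_i<1$, the other two entries of their groups have total absolute value $W$. So \eqref{eq:linear} is unchanged for the remaining unknowns, and Proposition \ref{prop:sim} applies with $\ell=1/(2W)$. We take $\varepsilon$ of the form $3/2^e$, below its threshold and below $1/270$. We start from the feasible point given by \eqref{eq:start} and
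\[
z^0=\one,\qquad\chi_1^0=8\varepsilon^{11},\qquad\chi_2^0=\varepsilon^{11},\qquad\theta_j^0=3/1024\quad(1\le j\le N).
\]
The subproblem \eqref{eq:ilsa} separates into $(z,y)$, $(\chi_1,\chi_2)$ and the single variables $\theta_1,\dots,\theta_N$. The last of these obey \eqref{eq:update}, with $Q=1280$.

\medskip\noindent
\emph{Step 2: the update of $\chi$.} Write $\vartheta:=\theta_{N+1}$ and $p:=p_{N+1}$, and mark the next iterate by $+$. Assume that $\chi_i>0$, $\vartheta<8$ and $0<\psi_i\le1/8$. Then $\chi_i<1/8$ and $2056-\vartheta\le p\le16392$. Since $W^2=64\cdot12544$, the optimality conditions of the subproblem are
\begin{equation}\label{eq:race}
\chi_i^+=\chi_i+\frac{\Phi\,\chi_i(1-\chi_i)}{1+\psi_i},\qquad
12544\,(1+\Phi)=p\,\frac{8-\vartheta^+}{8-\vartheta}-2056-256\vartheta^+,
\end{equation}
where the second equation defines $\Phi$. The first equation can be written as
\begin{equation}\label{eq:race2}
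\frac{\chi_i^+}{\chi_i}=\frac{\psi_i+\chi_i+(1+\Phi)(1-\chi_i)}{1+\psi_i}.
\end{equation}

If $\Phi\le-1$, then \eqref{eq:race2} gives $\vartheta^+\le\vartheta/4$. The right side of the second equation in \eqref{eq:race} is then at least $192\vartheta-257\vartheta/4>0$, a contradiction. Hence $\Phi>-1$. It follows that $\chi_i^+>0$, and then the second equation gives $\vartheta^+<8$. So the assumptions of this step hold at every iteration. If $\Phi>0$, then $\vartheta^+>\vartheta$ and $12544(1+\Phi)\le16392-2056$. Thus
\[
-1<\Phi\le1/7.
\]

\medskip\noindent
\emph{Step 3: the limit is optimal.} We claim that all entries of $\rho^k$, $\chi^k$ and $(\theta_1^k,\dots,\theta_N^k)$ are positive and lie in $3\cO$. This is true for $k=0$. Suppose that it is true for $k$. The linear systems \eqref{eq:linear} in $(z^+,y^+)$ and \eqref{eq:race} in $(\chi^+,\Phi)$ then have coefficients in $\cO$. Modulo $3\cO$ they are triangular with invertible diagonal entries, and they give $z^+\equiv\one$, $y^+\equiv0$ and $\chi^+\equiv0$. The number $W$ is invertible in $\cO$. So the claim for $k+1$ follows from Proposition \ref{prop:sim}, Step 2, Proposition \ref{prop:regular}(1) and Remark \ref{rem:last}.

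Consequently no entry ever vanishes, and $x^\infty$ is optimal by Theorem \ref{thm:upper}. Consider a point with
\[
z=\one,\qquad y=0,\qquad\theta_1=\dots=\theta_N=8,\qquad\vartheta=1792/257,\qquad\chi_1,\chi_2>0.
\]
The derivative of $f$ in $z$ and the derivative of the loss in $y$ vanish there. The derivative of $f$ in $\chi_i$ is $64(256\vartheta+14600-p)=0$, as $p=16392-\vartheta$. The optimality conditions for $\theta_1,\dots,\theta_N$ hold as in \eqref{eq:subdiff}. So this point is optimal. The loss contains a strictly convex term in $\vartheta$, so all optimal points have the same $\vartheta$. We conclude that $\sigma^\infty=28/257>1/10$.

\medskip\noindent
\emph{Step 4: a lead is kept.} Let $\{i,i'\}=\{1,2\}$. Suppose that $\chi_i^{k}\ge8\chi_{i'}^{k}$ at some index $k$, and that $\psi_i\ge\psi_{i'}$ from that index on. We show that $x_i^\infty\ge x_{i'}^\infty+1$.

By \eqref{eq:race}, one iteration multiplies $\pi_i:=\chi_i/(1-\chi_i)$ by $G(\chi_i,\psi_i)$, where
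\[
G(\chi,\psi):=1+\frac{\Phi}{1+\psi-\Phi\chi}>0.
\]
On $[0,1/8]^2$, the function $G$ is nondecreasing in $\chi$. If $\Phi\le0$, it is also nondecreasing in $\psi$. If $0<\Phi\le1/7$, then $G\ge1$ and $|\partial G/\partial\psi|\le1$. So, as long as $\chi_i\ge\chi_{i'}$, an iteration lowers $\log(\pi_i/\pi_{i'})$ by at most $\Psi$. By induction and Proposition \ref{prop:sim}(1), we have $\pi_i/\pi_{i'}\ge8e^{-1/8}\ge7$ at all later iterations. Hence $\chi_i\ge6\chi_{i'}$, and $x_i^\infty-x_{i'}^\infty\ge\frac57W\sigma^\infty>1$.

\medskip\noindent
\emph{Step 5: the outcome.} If the machine never accepts, then $\psi_1^k\ge\psi_2^k$ for all $k$. Step 4 applies with $i=1$ at $k=0$.

Suppose that the machine accepts within $T$ steps. By \eqref{eq:tworates} we have $|\theta_j^1|\le1/16$. So Proposition \ref{prop:delay} gives $|\theta_N^k|\le1/16$ for $0\le k\le T_N$, and $p=2056-\vartheta$ at these iterations. Assume in addition that $\sigma\le\Psi/30$, so that $\vartheta\le1$. Then \eqref{eq:race} and \eqref{eq:race2} give
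\[
1+\Phi\le\frac{2048\,\vartheta}{12544\,(8-\vartheta)}\le2\sigma,\qquad\frac{\psi_i}2\le\frac{\chi_i^+}{\chi_i}\le\psi_i+3\sigma.
\]
In particular $\sigma^+\le2\sigma\Psi$, while $\Psi^+\ge2\Psi^2$. Since $\sigma^0\le\Psi^0/30$, the additional assumption holds for all $k\le T_N$. The same bounds show that $\chi_2/\chi_1$ at least doubles in each of these iterations at which $\psi_1\le\psi_2/10$.

Put $\Theta(k):=k+2L^{c_1(k+1)}+4$. By \eqref{eq:size}, a ratio of two positive entries that at least doubles in every iteration from $k$ on is at least $16$ at the index $\Theta(k)$. Let $k_1:=2hT$, $k_2:=\Theta(k_1)$ and $k_3:=\Theta(k_2)$. By Proposition \ref{prop:sim}(3), we have $\psi_1^k\le\psi_2^k/10$ for all $k\ge k_2$. If $k_3\le T_N$, it follows that $\chi_2^{k_3}\ge8\chi_1^{k_3}$, and Step 4 applies with $i=2$.

It remains to ensure that $k_3\le T_N$. Neither $h$, nor $\varepsilon$, nor the second part of the instance depends on $N_0$. Choose $N_0$ larger than $h$, than the size of that part and its starting values, and than a suitable absolute constant. Then $L\le N_0^{O(1)}\le T$ and $k_1\le2^T$, and $\Theta(k)\le2^{2^k}$ for $k\ge T$. Therefore $k_3\le\tow(N_0+5)\le T_N$. The instance and its starting point are computable in elementary time.
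\end{proof}

\section{Conclusion}\label{sec:end}

For rational exclusive lasso models with nondegenerate equality constraints, the worst-case number of iterations of exact, unsmoothed ILSA is a tower of exponentials, and predicting its limit is \TOWER-complete. The method can also miss the solution from an open set of starting points. For constrained models, these results give a worst-case reason to prefer methods with global guarantees, such as proximal point methods of the kind studied in \cite{lin}.

Three questions remain open here. The height of the tower is linear in $n$ in our lower bound and exponential in $n$ in our upper bound. The relative accuracy in Theorem \ref{thm:lower} is exponentially small in $n$, and we do not know whether a tower is needed for a fixed accuracy. Finally, we do not know whether ILSA has an elementary iteration bound on unconstrained models.

\end{document}
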